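# The Price of Consistency: Exact Guarantees for Subgame Perfect and Naive Policies in Time-inconsistent Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learning for time-inconsistent problems usually targets a subgame perfect equilibrium (SPE). We determine exactly what such a policy guarantees. Let every self rank laws of the final outcome by one criterion $\rho$, assumed only to be continuous along mixtures. Over all finite problems in which a law $\nu$ is attainable, the infimum of the equilibrium value is an expected-utility certainty equivalent of $\nu$. The utility, which may be degenerate, is the least concave transform that makes $\rho$ concave in probabilities. The naive agent obeys the mirror formula, with convexity in place of concavity. For cash-additive criteria, the SPE guarantee is an entropic certainty equivalent, the worst outcome, or $-\infty$. Mean-variance and conditional value-at-risk guarantee the SPE nothing, whereas the naive agent earns at least the precommitment value in expectation. For mean-variance with risk aversion $\gamma\le1$, outcomes in $[0,1]$ and horizon $T$, the worst-case loss is of order $\min\{1,\gamma^2\sqrt T+\gamma^3T\}$ for SPE policies and $\min\{\gamma,\gamma^2\sqrt T\}$ for naive ones.

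## 1 Introduction

Many objectives in finance and risk-sensitive reinforcement learning (RL) are nonlinear in the law of the outcome. Mean-variance, conditional value-at-risk (CVaR) and probability weighting are examples. Such objectives are time-inconsistent (TIC): the continuation of an optimal plan need not be optimal later. Strotz (1955) described three responses. The *precommitter* follows the initial optimum. The *naive* agent re-optimizes in every period. The *sophisticated* agent plays a subgame perfect equilibrium (SPE) against her later selves.

The third response has become the standard one (Basak and Chabakauri, 2010; Björk and Murgoci, 2014). Lesmana and Pun (2021) made it a target for RL and showed that their backward policy iteration reaches it. Recent work develops equilibrium learning in continuous time (Huang, Yu and Zhang, 2026; Guo, Huang and Yu, 2026). Distributional RL with a risk-sensitive greedy step (Dabney et al., 2018) has the same target, because its exact finite-horizon fixed points are SPE policies.

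These works explain how to find an equilibrium. They do not say how good it is. Lesmana and Pun set naive policies aside partly for want of guarantees, but they only remark on the control performance of the SPE itself.

That performance can be very poor. Let the criterion be the mean of the worst half of the outcomes, and consider two states. Stopping in the first pays $0$. Stopping in the second pays $-1$ with probability $1/4$ and $1$ otherwise. Both lotteries have value $0$, but their even mixture has value $-1/4$. Waiting pays $1/5$ and redraws the state uniformly, and the last self must stop. A self who expects her successor to stop values waiting at $-1/20$, so the unique SPE stops at once. Waiting to the end would pay at least $(T-1)/5-1$ with certainty.

In this paper, we find the exact extent of this effect for every criterion that is continuous along mixtures. There are four contributions.

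1. **An exact guarantee (Theorem 12).** The best horizon-free lower bound on the SPE value is a certainty equivalent under an explicitly characterized utility. When the criterion has a concave representation, this is its least concave utility, a notion due to Debreu (1976).
2. **A duality between the two agents (Proposition 5).** At every horizon, the worst cases of the naive agent with criterion $\rho$ are those of the sophisticated agent with criterion $-\rho$.
3. **A classification of cash-additive criteria (Theorem 15).** The guarantee is entropic, equals the worst outcome, or is $-\infty$.
4. **Finite-horizon rates.** We obtain an exact formula for CVaR against a riskless plan (Proposition 19) and matching upper and lower bounds for mean-variance (Theorem 20).

Section 2 states the problem and reviews related works. Section 3 proves the general formula, and Section 4 specializes it to cash-additive criteria. Section 5 treats mean-variance at finite horizons. Section 6 concludes.

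## 2 Preliminaries

This section defines the problems, the two agents and their guarantees.

### 2.1 Finite-Horizon TIC Problems

Let $\mathcal W$ be any set of outcomes and $\mathcal P$ the set of finitely supported laws on $\mathcal W$. Convexity and concavity on $\mathcal P$ always refer to mixtures of laws.

**Definition 1 (Criterion).** A criterion is a map $\rho:\mathcal P\to\mathbb R$ such that $s\mapsto\rho((1-s)\mu+s\mu')$ is continuous on $[0,1]$ for all $\mu,\mu'\in\mathcal P$. We write $I\doteq\rho(\mathcal P)$, which is an interval, and $c(w)\doteq\rho(\delta_w)$.

A *problem* of horizon $T$ has finite state sets $\mathcal X_0=\{x_0\},\mathcal X_1,\dots,\mathcal X_T$, finite nonempty action sets, transition probabilities $p_t(x'\mid x,u)$, and an outcome in $\mathcal W$ attached to each terminal state.

For a deterministic Markov policy $\pi$, let $L^\pi_t(x)$ be the law of the outcome when starting from $(t,x)$. The value and action-value functions are
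$$V^\pi_t(x)\doteq\rho\big(L^\pi_t(x)\big),\qquad Q^\pi_t(x,u)\doteq\rho\Big(\sum_{x'}p_t(x'\mid x,u)L^\pi_{t+1}(x')\Big).\tag{1}$$
We call $L^\pi_0(x_0)$ the *law of $\pi$*. A law is *attainable* if some deterministic, possibly history-dependent plan produces it. The *precommitment value* is the largest value of an attainable law.

**Remark 2 (Scope).** The criteria $\mathbb E[\mathcal F(X_T)]+\mathcal G(\mathbb E[X_T])$ with continuous $\mathcal G$ are included. They exhibit the nonlinear source of TIC in Lesmana and Pun (2021). Running rewards are handled by adding their accumulated sum to the state. All selves share $\rho$, except in Remark 18.

### 2.2 SPE and Naive Policies

**Definition 3 (Policies).** A policy $\pi$ is an *SPE* if $\pi_t(x)$ maximizes $Q^\pi_t(x,\cdot)$ for all $(t,x)$. It is *naive* if, for all $(t,x)$, the action $\pi_t(x)$ begins a plan that maximizes $\rho$ among all plans starting from $(t,x)$.

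Both kinds of policy exist in every problem. Naive policies correspond to the dynamically optimal policies of Pedersen and Peskir (2017).

**Definition 4 (Guarantees).** For $\nu\in\mathcal P$ and $T\ge1$, with problems ranging over those of horizon $T$, let
$$\begin{aligned}\underline\rho_T(\nu)&\doteq\inf\{\rho(\mu):\text{in some problem, $\mu$ is the law of an SPE and $\nu$ is attainable}\},\\ \overline\rho_T(\nu)&\doteq\sup\{\rho(\mu):\text{in some problem, $\mu$ is attainable and $\nu$ is the law of a naive policy}\}.\end{aligned}$$
Put $\underline\rho\doteq\inf_T\underline\rho_T$ and $\overline\rho\doteq\sup_T\overline\rho_T$.

We have $\underline\rho\le\rho\le\overline\rho$. These are the tightest functionals for which every problem satisfies
$$\rho(\text{SPE law})\ge\underline\rho(\text{any attainable law}),\qquad\overline\rho(\text{naive law})\ge\rho(\text{any attainable law}).$$

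### 2.3 Related Works on the Cost of Time Inconsistency

Table 1 places our question among earlier ones. He and Zhou (2021) survey the wider field.

**Table 1.** What is known about planning without commitment.

| Question | Criteria | Form of answer | Reference |
|---|---|---|---|
| When is nothing lost? | General | Expected utility | Hammond (1988) |
| Can the agent be exploited? | General | Yes or no | Green (1987) |
| What happens in a gamble? | Prospect theory | Stopping rules | Ebert and Strack (2015, 2018) |
| How much can be lost? | Present bias | Worst-case ratios | Kleinberg, Oren and Raghavan (2016) |
| **How much can be lost?** | **General law-dependent** | **Exact formula** | **This paper** |

**Qualitative results.** Consistency across all decision trees forces the independence axiom (Hammond, 1988; Machina, 1989). Among law-invariant dynamic risk measures, time consistency singles out the entropic ones (Kupper and Schachermayer, 2009). Marthe, Garivier and Vernade (2023) give an RL counterpart. Weber (2006) ties weaker forms of consistency to the convexity of acceptance and rejection sets. Green (1987) shows that quasi-convexity protects an agent without foresight from being led to a dominated lottery. These last two works are the closest to ours, and their convexity conditions reappear in Corollary 13.

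**Particular criteria.** Backward induction without independence can conflict with stochastic dominance (Seidenfeld, 1988), and greedy distributional RL need not optimize CVaR (Lim and Malik, 2022). Under suitable probability weighting, Ebert and Strack (2015, 2018) find that naive gamblers never stop and sophisticated ones never start. Proposition 5 shows that these two behaviours are the worst cases for every criterion. Dillenberger (2010) and Iancu, Petrik and Subramanian (2015) compare static evaluations with recursive ones, in which continuation laws are replaced by their values. An SPE instead evaluates the entire law.

**Tools.** Our duality argument adapts the excessive-function method of Dubins and Savage (1965). Concave representations of preferences were studied by de Finetti (1949), Debreu (1976) and Kannai (1977). We need transforms that may be flat or infinite, so we prove the required form of Debreu's theorem by Perron's method.

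## 3 Guarantee Framework

We first describe all pairs of laws that can occur together. We then characterize the guarantee through concave transforms of $\rho$ and show that one transform suffices.

### 3.1 Reduction to Stopping Problems

Let $\mathcal C_0(\rho)\doteq\{(\delta_w,\delta_w):w\in\mathcal W\}$ and
$$\mathcal C_{T+1}(\rho)\doteq\Big\{\Big(\mu,\sum_ip_i\nu_i\Big):(\mu_i,\nu_i)\in\mathcal C_T(\rho),\ \ \rho(\mu)\ge\rho\Big(\sum_ip_i\mu_i\Big)\Big\},\tag{2}$$
where $(p_i)$ ranges over finite probability vectors with positive entries. These sets increase with $T$.

Call a set of pairs *upward closed* if, whenever it contains $(\mu,\nu)$, it contains every $(\mu',\nu)$ with $\rho(\mu')\ge\rho(\mu)$. The union $\mathcal C\doteq\bigcup_T\mathcal C_T(\rho)$ is the smallest convex, upward closed set containing $\mathcal C_0(\rho)$. In particular, it contains every pair $(\nu,\nu)$.

**Proposition 5 (Mirror Principle).** In problems of horizon $T$:

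1. the possible pairs (SPE law, attainable law) form exactly $\mathcal C_T(\rho)$;
2. the possible pairs (attainable law, naive law) form exactly $\mathcal C_T(-\rho)$.

Every such pair occurs in a stopping problem, with at most two actions per state. Consequently,
$$\overline\rho_T=-\underline{(-\rho)}_T,\qquad\overline\rho=-\underline{(-\rho)}.\tag{3}$$

*Proof.* We use induction on $T$, the case $T=0$ being immediate. Consider horizon $T+1$, and index the successors of the initial state by $i$.

For part 1, let $\pi$ be an SPE with law $\mu$. Write an attainable law as $\nu=\sum_ip_i\nu_i$, where $(p_i)$ is the transition law of the plan's first action and $\nu_i$ is attainable from $i$. With $\mu_i=L^\pi_1(i)$, induction gives $(\mu_i,\nu_i)\in\mathcal C_T(\rho)$. The SPE condition gives $\rho(\mu)\ge\rho(\sum_ip_i\mu_i)$, as required.

For part 2, write the naive law as $\sum_ip_i\nu_i$, with $\nu_i$ the naive law from $i$. Some optimal plan has the same first action. Its law is therefore $\sum_ip_i\mu_i$ with $\mu_i$ attainable from $i$, and $(\mu_i,\nu_i)\in\mathcal C_T(-\rho)$ by induction. Every attainable $\mu$ satisfies $\rho(\mu)\le\rho(\sum_ip_i\mu_i)$, as required.

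Conversely, take disjoint stopping problems realizing the pairs $(\mu_i,\nu_i)$. Add an initial state with two actions. *Continue* enters problem $i$ with probability $p_i$. *Stop* draws an outcome from $\mu$ and allows no further choice.

In part 1, stopping is an equilibrium action and $\sum_ip_i\nu_i$ is attainable. In part 2, continuing makes $\sum_ip_i\mu_i$ attainable, which is at least as good as $\mu$. So continuing is a naive action, and it yields $\sum_ip_i\nu_i$. ∎

The next result shows that poor performance is not caused by tie-breaking. Its hypothesis says that a small bonus can be paid.

**Proposition 6 (Unique Equilibria).** Suppose there are affine maps $B_k:\mathcal P\to\mathcal P$ with $\rho(B_k\mu)>\rho(\mu)$ and $\rho(B_k\mu)\to\rho(\mu)$ for every $\mu$. If $\rho(\mu')>\underline\rho_T(\nu)$, then $\nu$ is attainable in some stopping problem of horizon $T$ whose unique SPE has law $\mu'$.

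*Proof.* For $T=1$ we have $\underline\rho_1=\rho$, so we offer a choice between $\mu'$ and $\nu$. For $T>1$, Proposition 5 gives pairs $(\mu_i,\nu_i)\in\mathcal C_{T-1}(\rho)$ with $\nu=\sum_ip_i\nu_i$ and $\rho(\mu')>\rho(\sum_ip_i\mu_i)$. By induction, each $(B_k\mu_i,\nu_i)$ is realized with a unique SPE. Join these problems as before, with stopping law $\mu'$. Continuing has value $\rho(B_k\sum_ip_i\mu_i)$, which is below $\rho(\mu')$ for large $k$. ∎

**Remark 7 (Randomization).** The inclusion in $\mathcal C_T(\rho)$ uses only pure deviations, so our guarantees also hold for randomized equilibria. If $\rho$ is quasi-convex, no self gains by randomizing, and the worst cases remain equilibria.

### 3.2 Duality

**Definition 8 (Certificates).** Let $\Phi$ be the set of nondecreasing functions $\phi:I\to[-\infty,\infty)$ for which $\phi\circ\rho$ is concave on $\mathcal P$.

The set $\Phi$ contains the constants. It is closed under positive affine transformations and pointwise infima.

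**Proposition 9 (Duality).** The guarantee $\underline\rho(\nu)$ is the infimum of all $v\in I$ such that
$$\phi(v)\ge\int\phi\circ c\,d\nu\quad\text{for every }\phi\in\Phi.\tag{4}$$

*Proof.* For $\phi\in\Phi$, the set of pairs with $\phi(\rho(\mu))\ge\int\phi\circ c\,d\nu$ is convex and upward closed, and it contains $\mathcal C_0(\rho)$. It therefore contains $\mathcal C$. Thus $v=\rho(\mu)$ satisfies (4) whenever $(\mu,\nu)\in\mathcal C$.

It remains to show that (4) fails for each $v\in I$ with $v<\underline\rho(\nu)$. Let $Z$ be the support of $\nu$ and $\Delta(Z)$ the simplex of laws on $Z$. For $y\in I$, choose $\mu$ with $\rho(\mu)=y$ and put
$$K_y\doteq\{\nu'\in\Delta(Z):(\mu,\nu')\in\mathcal C\}.$$
This set is convex. By upward closure, it does not depend on the choice of $\mu$, and it increases with $y$.

*Claim.* The law $\nu$ is not in the closure of $K_v$.

Suppose it is. Take $\nu_1$ in the relative interior of $K_v$ and put $\nu_s=\nu+s(\nu_1-\nu)$. Then $\nu_s\in K_v$ for $0<s\le1$. Since $\nu$ has full support in $Z$, we can fix $\kappa>0$ with $\nu_{-\kappa}\in\Delta(Z)$.

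With $\theta=s/(s+\kappa)$, we have $\nu=(1-\theta)\nu_s+\theta\nu_{-\kappa}$. Fix $\mu$ with $\rho(\mu)=v$. Convexity gives
$$\big((1-\theta)\mu+\theta\nu_{-\kappa},\ \nu\big)\in\mathcal C.$$
Letting $s\downarrow0$ yields $\underline\rho(\nu)\le v$, a contradiction. This proves the claim.

By separation, there is $f:Z\to\mathbb R$ with $\sup_{\nu'\in K_v}\int f\,d\nu'<\int f\,d\nu$, where $\sup\emptyset=-\infty$. Define
$$\phi(y)\doteq\sup_{\nu'\in K_y}\int f\,d\nu'.$$
This function is nondecreasing, and $\phi\circ\rho$ is concave because $\mathcal C$ is convex. For $w\in Z$ we have $\delta_w\in K_{c(w)}$, so $\phi(c(w))\ge f(w)$. Hence $\phi(v)<\int\phi\circ c\,d\nu$. ∎

### 3.3 The Least Concave Utility

For $a\le b$ in $I$, define the pointwise infimum
$$h_{a,b}\doteq\inf\{\phi\in\Phi:\phi(a)\ge0,\ \phi(b)\ge1\}.\tag{5}$$
Then $h_{a,b}\in\Phi$, $h_{a,b}\le1$, $h_{a,b}(a)\ge0$ and $h_{a,b}(b)=1$. Two lemmas will show that this function can replace the whole family in (4).

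**Lemma 10 (Strict Increase).** If $\phi\in\Phi$ and $-\infty<\phi(y)<\phi(z)$, then $\phi(y')>\phi(y)$ for every $y'>y$.

*Proof.* Take a segment $(\mu_s)_{s\in[0,1]}$ with $\rho(\mu_0)=y$ and $\rho(\mu_1)=z$. Concavity gives $\phi(\rho(\mu_s))>\phi(y)$ for $s>0$. By continuity, each $y'\in(y,z]$ equals $\rho(\mu_s)$ for some $s>0$. Monotonicity covers $y'>z$. ∎

**Lemma 11 (Comparison).** Let $h=h_{a,b}$ and $a\le y_1<y_2\le b$. If $\psi\in\Phi$ satisfies $\psi\ge h$ at $y_1$ and $y_2$, then $\psi\ge h$ on $[y_1,y_2]$. In particular, if $h(y_1)<h(y_2)$, then
$$h_{y_1,y_2}=\frac{h-h(y_1)}{h(y_2)-h(y_1)}\quad\text{on }[y_1,y_2].\tag{6}$$

*Proof.* Let $\tilde h=\min(h,\psi)$ on $[y_1,y_2]$ and $\tilde h=h$ elsewhere. It is nondecreasing, agrees with $h$ at $a,y_1,y_2,b$, and is finite exactly where $h$ is. We show that $\tilde h\in\Phi$. Then (5) gives $\tilde h\ge h$, which is the first assertion.

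It suffices to consider a segment $(\mu_s)$ with $h\circ\rho$ finite at both ends. Put $g(s)=\rho(\mu_s)$ and $F=\tilde h\circ g$.

First, $F$ is lower semicontinuous. A finite concave function on a compact interval has this property. That applies to $h\circ g$ on $[0,1]$, and to $\psi\circ g$ on the convex hull of $A=g^{-1}([y_1,y_2])$. So $F$ is lower semicontinuous on the closed set $A$. It is also lower semicontinuous on the closed set $\{s:g(s)\notin(y_1,y_2)\}$, where it equals $h\circ g$. These two sets cover $[0,1]$.

Second, near each $s\in(0,1)$, some concave function dominates $F$ and equals it at $s$. Use $h\circ g$ if $F(s)=h(g(s))$. Otherwise $g(s)\in(y_1,y_2)$, and we use $\psi\circ g$.

Suppose $F$ is not concave. Then on some $[s_0,s_1]$, the difference between $F$ and its chord $l$ has a negative minimum. Let $s^*\in(s_0,s_1)$ be the largest minimizer, and let $G$ be a concave function touching $F$ from above at $s^*$. The concave function $G-l$ has a local minimum at $s^*$, so it is constant nearby. Therefore $F-l$ is also minimal slightly to the right of $s^*$, a contradiction.

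In (6), the inequality $\le$ follows from (5). For the reverse inequality, apply the first assertion to $\psi=h(y_1)+(h(y_2)-h(y_1))h_{y_1,y_2}$. ∎

We can now state the main result.

**Theorem 12 (Exact Guarantee).** Let $\rho$ be any criterion and $\nu\in\mathcal P$. Let $a$ and $b$ be the minimum and maximum of $c$ on the support of $\nu$, and put $h=h_{a,b}$. Then
$$\boxed{\ \underline\rho(\nu)=\inf\Big\{v\in I:\ h(v)\ge\int h\circ c\,d\nu\Big\}.\ }\tag{7}$$
The naive guarantee follows by applying (7) to $-\rho$ and using (3).

*Proof.* Since $h\in\Phi$, Proposition 9 reduces the theorem to showing that $h(v)\ge\int h\circ c\,d\nu$ implies (4). Suppose this inequality holds but $\phi(v)<\int\phi\circ c\,d\nu$ for some $\phi\in\Phi$. Then $\phi(a)$ is finite and $\phi(v)<\phi(b)$, so $v<b$.

*Case 1: $v<a$.* We have $\phi(v)<\phi(a)$, either because $\phi(v)=-\infty$ or by Lemma 10. For every $M>0$, the function $1+M(\phi-\phi(a))$ is admissible in (5). Hence $h(v)=-\infty$, contradicting $\int h\circ c\,d\nu\ge0$.

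*Case 2: $a\le v<b$.* Normalize $\phi$ so that $\phi(a)=0$ and $\phi(b)=1$. Then $h\le\phi$, so $h(a)=0$ and $h(v)<1$. Also $h(v)\ge\int h\circ c\,d\nu>0$, so $v>a$.

Take $a\le y_1<v<y_2\le b$. By Lemma 10, both $h$ and $\phi$ increase strictly along $y_1,v,y_2$. Apply Lemma 11 to the positive affine image of $\phi$ that agrees with $h$ at $y_1$ and $y_2$. Evaluating at $v$ gives
$$\frac{\phi(y_2)-\phi(v)}{h(y_2)-h(v)}\le\frac{\phi(v)-\phi(y_1)}{h(v)-h(y_1)}.$$
Let $M\in(0,\infty)$ be the supremum of the left side over $y_2$. Then
$$\phi(y)-\phi(v)\le M\big(h(y)-h(v)\big)\quad\text{for all }y\in[a,b].$$
Substituting $y=c(w)$ and integrating gives $\int\phi\circ c\,d\nu\le\phi(v)$, a contradiction. ∎

Call $\rho$ *concavifiable* if $\Phi$ contains a strictly increasing real-valued function. Let $\ell(a)$ be the supremum of those $y\in I$ with $y<a$ for which $\{\rho\ge y\}$ or $\{\rho>y\}$ is convex. Put $\ell(a)=\inf I$ if there is no such $y$.

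**Corollary 13 (Regimes).** With $a$ as in Theorem 12:

1. If $\{\rho\ge a\}$ is not convex, then $\underline\rho(\nu)=\ell(a)<a$.
2. If $\{\rho\ge a\}$ is convex, then $\underline\rho(\nu)\ge a$.
3. If $\rho$ is concavifiable, a single strictly increasing $\phi^*\in\Phi$ can replace $h$ in (7) for all $\nu$.

*Proof.* Let $J\subseteq I$ be an upper interval whose preimage under $\rho$ is convex. The function equal to $0$ on $J$ and $-\infty$ elsewhere lies in $\Phi$. If $a\in J$, Proposition 9 gives $\underline\rho(\nu)\ge\inf J$. This proves part 2 and the lower bound in part 1.

In part 1 we have $\ell(a)<a$. Otherwise $\{\rho\ge a\}$ would be all of $\mathcal P$ or an intersection of convex sets. Suppose $\ell(a)<v<\min\{a,\underline\rho(\nu)\}$, and let $\phi$ violate (4) at $v$. As in Case 1 above, $\phi(v)<\phi(a)$. The upper interval $J=\{\phi>\phi(v)\}$ contains $a$, excludes $v$, and has convex preimage. Since $\{\rho\ge a\}$ is not convex, $\inf J<a$. Thus $\ell(a)\ge\inf J\ge v$, a contradiction.

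In part 3, comparison with a strictly increasing member of $\Phi$ gives $h_{a,b}<1$ on $[a,b)$. By Lemma 10, $h_{a,b}$ is strictly increasing on $[a,b]$. By (6), these functions agree on nested intervals up to positive affine maps. Exhausting $I$ by compact intervals therefore gives one strictly increasing $\phi^*$ that is a positive affine image of each $h_{a,b}$ on $[a,b]$. It lies in $\Phi$ because $\rho$ maps each segment into a compact interval. For both $h$ and $\phi^*$, the infimum in (7) can be restricted to $[a,b]$, which proves the claim. ∎

**Remark 14 (Least concavity).** The three-point inequality in the proof of Theorem 12 shows that every concave representation $\phi\circ\rho$ is a concave transform of $\phi^*\circ\rho$. This is the defining property in Debreu (1976). The least concave utility thus measures what a consistent planner can secure. The naive agent has an analogous guarantee when $-\rho$ is concavifiable.

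### 3.4 Chapter Summary

The sophisticated agent is protected by concavity in probabilities and the naive agent by convexity. If the relevant upper level set is not convex, an SPE can be worth less than the worst outcome of an available plan.

## 4 Cash-Additive Criteria

Now let $\mathcal W=\mathbb R$. A criterion is *cash-additive* if $\rho(\delta_0)=0$ and adding $m$ to the outcome adds $m$ to $\rho$. Each self can then ignore rewards already collected, as in distributional RL. Here $I=\mathbb R$ and $c(w)=w$. Proposition 6 applies, with $B_k$ the shift by $1/k$.

### 4.1 Classification

Let $e_\lambda(y)\doteq(1-e^{-\lambda y})/\lambda$, with $e_0(y)\doteq y$. Define
$$\mathrm{Ent}_\lambda(\nu)\doteq e_\lambda^{-1}\Big(\int e_\lambda\,d\nu\Big).$$
Thus $\mathrm{Ent}_0$ is the mean. We take $\mathrm{Ent}_{\infty}$ to be the smallest outcome and $\mathrm{Ent}_{-\infty}$ the largest. With $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$, put
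$$\lambda^{\rm s}\doteq\inf\{\lambda:e_\lambda\circ\rho\text{ is concave}\},\qquad\lambda^{\rm n}\doteq\sup\{\lambda:e_\lambda\circ\rho\text{ is convex}\}.$$

**Theorem 15 (Entropic Guarantees).** For every cash-additive criterion, $\lambda^{\rm s}>-\infty$, $\lambda^{\rm n}<\infty$, and
$$\underline\rho=\begin{cases}\mathrm{Ent}_{\lambda^{\rm s}}&\text{if $\{\rho\ge0\}$ is convex},\\-\infty&\text{otherwise},\end{cases}\qquad\overline\rho=\begin{cases}\mathrm{Ent}_{\lambda^{\rm n}}&\text{if $\{\rho\le0\}$ is convex},\\+\infty&\text{otherwise}.\end{cases}$$

*Proof.* The statements about the naive agent follow from (3) by reflecting outcomes. We prove those about the SPE.

Suppose $\{\rho\ge0\}$ is not convex, so that $\lambda^{\rm s}=\infty$. By translation, no set $\{\rho\ge y\}$ is convex. No set $\{\rho>y\}$ is convex either, since intersecting its translates would make $\{\rho\ge0\}$ convex. Corollary 13(1) gives $\underline\rho=-\infty$.

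Now suppose $\{\rho\ge0\}$ is convex. If $h_{a,b}=1$ on $(a,b]$ for all $a<b$, then no $e_\lambda$ belongs to $\Phi$, and $\lambda^{\rm s}=\infty$. Theorem 12 and Corollary 13(2) give $\underline\rho=\mathrm{Ent}_\infty$.

Otherwise, some $h=h_{a,b}$ has $h(b')<1$ with $b'\in(a,b)$. By Lemma 10, $h$ is strictly increasing on $[a,b']$. The family $\Phi$ is invariant under translations of the argument. So (6) shows that, for $a\le y<y+2t\le b'$, the ratio
$$\frac{h(y+t)-h(y)}{h(y+2t)-h(y)}=h_{0,2t}(t)$$
does not depend on $y$.

On each dyadic grid of $[a,b']$, the increments of $h$ therefore form a geometric sequence. Hence $h$ agrees on that grid with a positive affine image of some $e_\lambda$. The values at the endpoints and the midpoint determine $\lambda$ and the affine map, so these are the same for all grids. Monotonicity extends the identity to $[a,b']$.

It follows that $e_\lambda\circ\rho$ is concave on every segment along which $\rho$ stays in $[a,b']$. By translation, it is concave on every segment along which $\rho$ oscillates by at most $b'-a$. Along an arbitrary segment it is thus continuous and locally concave, hence concave.

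So $e_\lambda\in\Phi$, and Corollary 13(3) applies. The function $\phi^*$ is an affine image of $e_\lambda$ on every translate of $[a,b']$, and therefore on $\mathbb R$. This gives $\underline\rho=\mathrm{Ent}_\lambda$.

Finally, if $e_{\lambda'}\in\Phi$, Proposition 9 gives $\mathrm{Ent}_{\lambda'}\le\mathrm{Ent}_\lambda$, so $\lambda'\ge\lambda$. Hence $\lambda=\lambda^{\rm s}$. ∎

**Corollary 16 (Homogeneous Criteria).** Let $\rho$ be cash-additive and positively homogeneous in the outcome. If $\rho$ values some law below its mean, then $\underline\rho(\nu)\le\min\operatorname{supp}\nu$ for all $\nu$. If $\rho$ values some law above its mean, then $\overline\rho(\nu)\ge\max\operatorname{supp}\nu$ for all $\nu$.

*Proof.* The guarantee inherits positive homogeneity. If it is finite, this forces $\lambda^{\rm s}\in\{0,\infty\}$. The value $0$ is excluded because $\underline\rho\le\rho$. The second statement is symmetric. ∎

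For example, the first conclusion applies to every non-neutral law-invariant coherent risk measure that satisfies Definition 1. Both conclusions apply to continuous inverse-S probability weighting with linear utility, when the weighting function crosses the diagonal.

**Remark 17 (Two states suffice).** Small stationary problems already detect $\lambda^{\rm s}$. Fix a real $\lambda<\lambda^{\rm s}$. Since $e_\lambda\circ\rho$ is not concave, after a common shift there are laws $\mu_1,\mu_2$ with values $v_1,v_2$, and weights $p_1,p_2$, such that
$$\rho(p_1\mu_1+p_2\mu_2)<0<\mathrm{Ent}_\lambda(p_1\delta_{v_1}+p_2\delta_{v_2}).$$
In state $i$, let stopping pay $\mu_i$ shifted by $-v_i$. Let continuing move to state $j$ with probability $p_j$ and pay $v_j$, and force the last self to stop. The unique SPE stops at once and has value $0$. The entropic value of waiting to the end grows linearly in $T$.

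**Remark 18 (State-dependent preferences).** Suppose the initial self uses $\rho$ and each later state may use either $\rho$ or another criterion $\rho'$. The proof of Proposition 5 shows that the possible pairs form the smallest convex set that contains $\mathcal C_0$ and is upward closed for both criteria. The proof of Proposition 9 then applies with $\Phi$ restricted to those $\phi$ for which $\phi\circ\rho$ is also a nondecreasing function of $\rho'$.

If both criteria are cash-additive and $\rho(\mu)\ne\rho'(\mu)$ for some $\mu$, this restriction gives $\phi(\rho(\mu)+m)=\phi(\rho'(\mu)+m)$ for all $m$. A monotone periodic function is constant, so the guarantee is $-\infty$.

### 4.2 Common Criteria

**Table 2.** Exact horizon-free guarantees on $\mathcal W=\mathbb R$.

| Criterion | SPE: $\underline\rho$ | Naive: $\overline\rho$ |
|---|---|---|
| $\mathrm{Ent}_\lambda$, $\lambda\in\mathbb R$ | $\mathrm{Ent}_\lambda$ | $\mathrm{Ent}_\lambda$ |
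| Mean-variance | $-\infty$ | Mean |
| CVaR, $0<\alpha<1$ | $-\infty$ | Mean |
| Expectile, $0<\alpha<1/2$ | Worst outcome | Best outcome |
| $\sum_{i=1}^k\omega_i\mathrm{Ent}_{\lambda_i}$ | $-\infty$ | $\mathrm{Ent}_\lambda$ with $1/\lambda=\sum_i\omega_i/\lambda_i$ |

The first row is time-consistent. We verify the others.

**Mean-variance.** For $\gamma>0$, the criterion $\mathbb E-\frac\gamma2\mathrm{Var}$ is convex in the law. It is affine and nonconstant along a segment with fixed mean and varying variance, so $\lambda^{\rm n}=0$. Mixing two laws of value $0$ with different means gives a negative value.

**CVaR.** The mean of the worst $\alpha$-fraction of outcomes is (Rockafellar and Uryasev, 2002)
$$\rho(\mu)=\max_s\{s-H_\mu(s)/\alpha\},\qquad H_\mu(s)\doteq\int(s-w)_+\,d\mu,\tag{8}$$
and the maximum is attained on the support of $\mu$. This criterion is convex and homogeneous, so $\lambda^{\rm n}=0$. The proof of Proposition 19 exhibits a nonconvex upper level set.

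**Expectiles.** The value $v$ solves $\alpha\int(w-v)_+d\mu=(1-\alpha)\int(v-w)_+d\mu$. Both level sets in Theorem 15 are half-spaces, and Corollary 16 gives the SPE entry. For laws on $\{-2,-1,1\}$ with value in $(-1,1)$, the value is the ratio of two independent affine coordinates. Such a ratio is not convex. So $\lambda^{\rm n}\ne0$, and homogeneity gives $\lambda^{\rm n}=-\infty$.

**Averages of entropic criteria.** These are among the additive statistics of Mu et al. (2024). Take $k\ge2$, distinct $\lambda_i>0$, and positive weights summing to one. Along a segment, let $z_i$ be the derivative of $\mathrm{Ent}_{\lambda_i}$. Then
$$\rho'=\sum_i\omega_iz_i,\qquad\rho''=\sum_i\omega_i\lambda_iz_i^2.$$
Every direction $z\in\mathbb R^k$ occurs, because $1,e^{-\lambda_1w},\dots,e^{-\lambda_kw}$ are linearly independent. A direction with $\rho'=0$ and $z\ne0$ gives a strict local minimum, hence a nonconvex upper level set. Also, $e_\lambda\circ\rho$ is convex exactly when $\rho''\ge\lambda(\rho')^2$ always holds. The Cauchy–Schwarz inequality and its equality case give the stated $\lambda$.

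### 4.3 The Speed of Collapse under CVaR

Bounded outcomes and short horizons offer little protection under CVaR.

**Proposition 19.** Let $\mathcal W=[0,1]$, let $\rho$ be given by (8) with $0<\alpha<1$, and put
$$q(y)\doteq\frac{y^2}{1-\alpha+\alpha y}.$$
For $v\in(0,1)$, the guarantee $\underline\rho_T(\delta_v)$ is the $(T-1)$-fold iterate of $q$ at $v$.

*Proof.* We have $\underline\rho_1(\delta_v)=v$, and $\delta_v$ is an extreme point of $\mathcal P$. By (2), it suffices to show that the minimum value of a mixture of laws with values at least $y\in(0,1)$ is $q(y)$. Put $D=1-\alpha+\alpha y$ and $s=y/D\in[y,1]$, so that $s-y=\alpha s(1-y)$.

If $\rho(\mu)\ge y$, there is $s^*\in[y,1]$ with $H_\mu(s^*)\le\alpha(s^*-y)$. When $s^*\ge s$, convexity and $H_\mu(0)=0$ give
$$H_\mu(s)\le\alpha s(1-y/s^*)\le\alpha s(1-y).$$
When $s^*<s$, the $1$-Lipschitz property gives
$$H_\mu(s)\le\alpha(s^*-y)+s-s^*\le s-y=\alpha s(1-y).$$
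This bound is preserved by mixtures. By (8), every mixture has value at least $sy=q(y)$.

For equality, take $\delta_y$ and $\alpha(1-y)\delta_0+D\delta_1$, both of value $y$. Mix them with weights $\alpha y/D$ and $(1-\alpha)/D$. The total mass on $\{0,y\}$ is exactly $\alpha$, and the value is $y^2/D$. ∎

Since $q(y)<y$ and $q(y)\le y^2/(1-\alpha)$, the decay is eventually doubly exponential. With $\alpha=0.1$ and seven periods, an SPE can accept a sure $0.005$ when a sure $0.9$ is attainable.

### 4.4 Chapter Summary

For a cash-additive criterion, one convexity test and one number determine each agent's guarantee. Mean-variance and CVaR are convex in the law, and they protect only the naive agent.

## 5 An Illustrative Example: Mean-Variance at Finite Horizons

Mean-variance also collapses, but much more slowly than CVaR. We now determine the rate.

### 5.1 Problem Formulation

Let $\mathcal W=[0,1]$ and $\rho=\mathbb E-\frac\gamma2\mathrm{Var}$ with $0<\gamma\le1$. In this range, $\rho$ takes values in $[0,1]$ and respects first-order stochastic dominance. Define
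$$\mathrm{Loss}^{\rm s}_T\doteq\sup_\nu\big(\rho(\nu)-\underline\rho_T(\nu)\big),\qquad\mathrm{Loss}^{\rm n}_T\doteq\sup_\nu\big(\overline\rho_T(\nu)-\rho(\nu)\big).$$
These are the largest possible shortfalls of the two agents from the precommitment value.

**Theorem 20 (Mean-Variance Losses).** For $T\ge2$ and $0<\gamma\le1$, up to universal constant factors,
$$\mathrm{Loss}^{\rm s}_T\asymp\min\{1,\ \gamma^2\sqrt T+\gamma^3T\},\qquad\mathrm{Loss}^{\rm n}_T\asymp\min\{\gamma,\ \gamma^2\sqrt T\}.$$

The next two subsections prove the theorem. Both use the law of total variance. If $\mu_i$ has value $v_i$ and mean $m_i$, and $i$ is drawn from $(p_i)$, then
$$\rho\Big(\sum_ip_i\mu_i\Big)=\mathbb E[v_i]-\frac\gamma2\mathrm{Var}(m_i).\tag{9}$$

### 5.2 Upper Bounds

We may assume $\gamma\le1/16$, because both losses are at most one.

For a random variable $Y\in[0,1]$ and $\lambda\ge0$,
$$\mathbb EY-\tfrac12\lambda e^{\lambda}\,\mathrm{Var}\,Y\ \le\ \mathrm{Ent}_\lambda(Y)\ \le\ \mathbb EY-\tfrac12\lambda e^{-\lambda}\,\mathrm{Var}\,Y.\tag{10}$$
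Indeed, on $[0,\lambda]$ the second derivative of $s\mapsto\log\mathbb Ee^{-sY}$ is the variance of $Y$ under a tilted law whose density lies in $[e^{-\lambda},e^\lambda]$. Taylor's formula gives (10).

The difference $m_i-v_i$ lies in $[0,\gamma/8]$, so its standard deviation is at most $\gamma/16$. For $0<\kappa\le1$, it follows that
$$|\mathrm{Var}(m_i)-\mathrm{Var}(v_i)|\le\kappa\,\mathrm{Var}(v_i)+\frac{\gamma^2}{128\kappa}.$$
Put
$$\gamma_\pm=\gamma(1\pm\kappa),\qquad\lambda_+=\gamma_+(1+4\gamma_+),\qquad\lambda_-=\gamma_-(1-\gamma_-),\qquad\eta=\frac{\gamma^3}{256\kappa}.$$
Since $\gamma_+\le1/8$, we have $\lambda_+e^{-\lambda_+}\ge\gamma_+$ and $\lambda_-e^{\lambda_-}\le\gamma_-$. Combining these facts with (9) and (10) gives
$$\mathrm{Ent}_{\lambda_+}(v_i)-\eta\ \le\ \rho\Big(\sum_ip_i\mu_i\Big)\ \le\ \mathrm{Ent}_{\lambda_-}(v_i)+\eta,$$
where the entropic values are taken over the random index $i$.

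Entropic values are monotone and cash-additive, and they satisfy the tower property. Induction along (2), for $\rho$ and for $-\rho$, therefore yields
$$\underline\rho_T\ge\mathrm{Ent}_{\lambda_+}-T\eta,\qquad\overline\rho_T\le\mathrm{Ent}_{\lambda_-}+T\eta.$$
By (10), $|\mathrm{Ent}_{\lambda_\pm}-\rho|=O(\gamma\kappa+\gamma^2)$ uniformly on $\mathcal P$. The choice $\kappa=\min\{1,\gamma\sqrt T\}$ bounds both losses by $O(\gamma^2\sqrt T+\gamma^3T)$.

Finally, $\rho$ is convex. Proposition 9 applied to $-\rho$, with $\phi$ the identity, shows that $\overline\rho$ is at most the mean. Hence $\mathrm{Loss}^{\rm n}_T\le\gamma/8$.

### 5.3 Lower Bounds

Put $\beta=\gamma/128$. For $v\in[1/4,3/4]$ we use two laws of value $v$. The *safe* law is $\delta_v$. The *risky* law is uniform on the two points $v+\beta\pm1/8$.

Let $S_t$ be a simple symmetric random walk from $0$, and let $\tau\le n$ be a stopping time. For $d\ge0$ and $\sigma\in\{-1,1\}$, set
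$$\theta=\frac\gamma2\Big(d+\frac{\sigma\beta}2\Big)^2,\qquad v_t=\frac12+\theta t+dS_t.$$
Assume that $v_t\in[1/4,3/4]$ for $t\le\tau$. Let $\nu_t$ be the conditional law of $v_\tau$ at a node of depth $t\le\tau$.

*Claim.* If $\rho(\mu)=v_t$, then $(\mu,\nu_t)$ lies in both $\mathcal C_{n-t+1}(\rho)$ and $\mathcal C_{n-t+1}(-\rho)$.

At $t=\tau$ this holds because $\nu_t=\delta_{v_t}$. At an earlier node, assign the risky law to the child with increment $\sigma$ and the safe law to the other child. Their values are $v_t+\theta\pm d$, and their means differ by $|2d+\sigma\beta|$. By (9), their even mixture has value exactly $v_t$. The claim follows from (2) by backward induction.

Thus, for $n\le T-1$,
$$\mathrm{Loss}^{\rm s}_T\ge\rho(\nu_0)-\tfrac12,\qquad\mathrm{Loss}^{\rm n}_T\ge\tfrac12-\rho(\nu_0).\tag{11}$$

**The linear term.** Take $d=0$, so that $\theta=2^{-17}\gamma^3$, and let $\tau=n=\min\{T-1,\lfloor1/(4\theta)\rfloor\}$. Then $\nu_0=\delta_{1/2+n\theta}$, and (11) gives
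$$\mathrm{Loss}^{\rm s}_T\ge\min\{2^{-17}\gamma^3(T-1),\ 1/8\}.$$

**The square-root term.** Take
$$n=\min\{T-1,\lfloor\gamma^{-2}\rfloor\},\qquad N=\lceil\sqrt n\rceil,\qquad d=\frac1{8N}.$$
Let $\tau$ be the minimum of $n$ and the first time that $|S_t|=N$. Then $\beta\le d/8$ and $n\theta\le\gamma/100$, so the levels stay in $[1/4,3/4]$.

Optional stopping gives $\mathbb ES_\tau=0$ and $\mathbb ES_\tau^2=\mathbb E\tau$. Symmetry gives $\mathrm{Cov}(\tau,S_\tau)=0$. Since $\tau+S_\tau^2\ge n$, we have $\mathbb E\tau\ge n/2$. Computing the mean and variance of $v_\tau$,
$$\rho(\nu_0)-\frac12=\frac\gamma2\Big[\Big(\sigma d\beta+\frac{\beta^2}4\Big)\mathbb E\tau-\theta^2\,\mathrm{Var}\,\tau\Big].$$
Here
$$d\beta\,\mathbb E\tau\ge\frac{\gamma\sqrt n}{4096},\qquad\frac{\beta^2}4\le\frac{d\beta}{32},\qquad\theta^2\,\mathrm{Var}\,\tau\le\frac{\gamma^2}{40000}.$$
For either sign, it follows that $\sigma(\rho(\nu_0)-\frac12)\ge10^{-4}\gamma^2\sqrt n$. By (11), both losses are at least a constant times $\min\{\gamma,\gamma^2\sqrt T\}$.

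This proves the lower bound for the naive agent. For the SPE, use the square-root term when $\gamma^2T\le1$ and the linear term otherwise. Theorem 20 follows. ∎

### 5.4 Chapter Summary

The two agents have worst-case losses of the same order until $T\approx\gamma^{-2}$. The naive loss then stops growing, while the SPE loss reaches order one at $T\approx\gamma^{-3}$.

For comparison, (10) gives $|\mathrm{Ent}_\gamma-\rho|\le\gamma^2/4$. Ordinary dynamic programming with exponential utility therefore loses at most $\gamma^2/2$ at every horizon, measured by the mean-variance criterion itself.

## 6 Conclusions and Future Works

We determined the worst-case performance of sophisticated and naive planning for every law-dependent criterion that is continuous along mixtures. Both guarantees have expected-utility form, and replacing $\rho$ by $-\rho$ exchanges them. For mean-variance and CVaR, convergence to an SPE gives no nontrivial horizon-free guarantee on the objective, even when the SPE is unique.

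These are worst-case statements, and equilibria may do much better in a particular market or control system. It would be useful to identify conditions on the dynamics, such as mixing combined with background noise, that restore a guarantee. Our formula also assumes a criterion that does not change with time. Combining nonlinear risk preferences with non-exponential discounting remains open.
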